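# Error Bounds for Moment Closure and the Mean-Field Frequency Error in Networks of Adapting Neurons with Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks of two-dimensional integrate-and-fire neurons are often reduced to a one-dimensional density equation by first order moment closure, and then to a mean-field system of ordinary differential equations. Nicola, Ly and Campbell found numerically that the first step nearly preserves the frequency of bursting, while the second does not. We prove an asymptotic version of this observation for their model: an infinite network with fixed white noise and with the voltage reflected at reset.

Let the adaptation rate be $\varepsilon$ and the adaptation jump be proportional to $\varepsilon$. For bounded synaptic input and initially concentrated adaptation, the closure has error $O(\varepsilon)$ over times of order $1/\varepsilon$, and over all times if subthreshold adaptation is weak. For prescribed input, well-posed higher order closures reach every order in $\varepsilon$ over times of order $1/\varepsilon$.

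For bursting along a nondegenerate relaxation cycle with two folds, the relative frequency error of the closure is $O(\varepsilon)$ over any fixed number of bursts. That of the mean-field system is $c\,\varepsilon^{2/3}+O(\varepsilon\log\frac1\varepsilon)$, with $c$ explicit. The hypotheses hold, with $c\neq0$, in a parameter region with strong, slow synapses. For steady states with purely spike-triggered adaptation, we also bound the closure error without any small parameter.

## 1 Introduction

The population density of a network of adapting neurons depends on two variables, the voltage $v$ and the adaptation current $w$. Most practical reductions remove the second variable by giving every neuron the mean adaptation $\langle w\rangle$ [1–5]. This step is called first order moment closure, or the adiabatic approximation. It is supported by simulations and formal arguments, and a recent review still describes it as heuristic [6]. Higher order closures can be badly behaved [7].

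Nicola, Ly and Campbell [1] compared the noisy network with the closed one-dimensional equation, and with the mean-field system obtained by putting that equation at steady state. Both reductions are motivated by slow adaptation, so one might expect errors of the same size. In their simulations, however, most of the error in the bursting frequency came from the second reduction. Their argument for the closure assumed a bound on the conditional mean $\langle w|v\rangle$, and they set aside their higher order closure with noise as possibly ill-posed.

Here we prove error bounds for the closure, construct well-posed closures of higher order, and explain the frequency error for bursting of relaxation type. Both reductions make errors of order $\varepsilon=1/\tau_w$ along the slow parts of a burst cycle. They differ at the folds where bursts begin and end. There, the relaxation of the voltage density changes the effective synaptic time constant, and this enters the frequency at relative order $\varepsilon^{2/3}$. The closure retains this term exactly, whereas the mean-field system in general gets its coefficient wrong.

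The model and its reductions are described in sections 1.1 and 1.2. Section 2 treats the closure at steady state, under time-dependent input, and at higher order. The main result, Theorem 4 on the bursting frequency, is proved in section 3. Earlier work and limitations are discussed in section 4. Appendix A contains a linear estimate, and Appendix B verifies the hypotheses of Theorem 4 in a region of parameter space.

### 1.1 The Network Model

We scale the voltage so that $v_{reset}=0$ and $v_{peak}=1$. As in the main text of [1], the voltage is confined to $[0,1]$. The population density equation of [1] is then the equation for the law of the process

$$dv=(G(v,s)-w)\,dt+\sigma\,dB+d\ell-dN,\tag{1}$$
$$dw=\varepsilon(W(v)-w)\,dt+\delta\,dN,\tag{2}$$
$$\tau\,ds=-s\,dt+\lambda\,d\mathbb EN,\tag{3}$$

where $G(v,s)=F(v)+I+gs(e_r-v)$. Here $B$ is a Brownian motion, $\ell$ reflects $v$ at $0$, and $N$ counts the arrivals at $1$. In the notation of [1],
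$$\varepsilon=1/\tau_w,\qquad \delta=w_{jump},\qquad \tau=\tau_s,\qquad\lambda=\tau_ss_{jump}>0,\qquad W=W_\infty .$$

We assume that $F$ and $W$ are Lipschitz and that $D=\sigma^2/2>0$. This includes the leaky, Izhikevich, adaptive exponential and quartic models. Except in section 2.1, we take $\delta=\varepsilon a$ with $a\ge0$ fixed and $\varepsilon$ small. The density of $v$ is denoted by $\rho$. On functions of $v$, primes denote $\partial_v$, $\|\cdot\|$ is the supremum norm, and $\operatorname{osc}=\sup-\inf$.

If $\phi'(t,0)=0$, Itô's formula reads
$$d\phi(t,v)=\big(\partial_t\phi+D\phi''+(G-w)\phi'\big)dt+\sigma\phi'dB-\big(\phi(t,1)-\phi(t,0)\big)dN.\tag{4}$$
In particular,
$$d(N+v^2)=\big(2D+2v(G-w)\big)dt+2\sigma v\,dB.\tag{5}$$

For a given bounded continuous $s$, we solve (1)–(2) as a reflected equation between spikes. By (5), the process $w+\delta v^2$ has a bounded diffusion coefficient, and its drift is $-(\varepsilon+2\delta v)(w+\delta v^2)$ plus a bounded term. Thus spikes do not accumulate, moments propagate, and stationary laws have all moments.

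By Girsanov's theorem, $v_t$ has a density for $t>0$, and $\mathbb EN_t$ is continuous in $t$ and locally Lipschitz in $s\in L^2(0,t)$. Picard iteration therefore gives a unique solution of (1)–(3) for as long as $s$ stays bounded.

### 1.2 The Reduced Systems

The *first order closure* replaces $w$ by a deterministic function $m(t)$. With $\beta=G(v,s)-m$, it reads
$$\partial_t\hat\rho=-J',\qquad J=\beta\hat\rho-D\hat\rho',\qquad\hat\rho(1)=0,\qquad J(0)=J(1),\tag{6}$$
$$\dot m=\varepsilon\Big(\int W\hat\rho-m\Big)+\delta J(1),\tag{7}$$
together with $\tau\dot s=-s+\lambda J(1)$. Equivalently, $\hat\rho$ is the density of the solution $\hat v$ of (1) with $m$ in place of $w$, and $J(1)\,dt=d\mathbb E\hat N$. Solutions are constructed as above.

Now freeze $s$ and $m$, and let $V'=-\beta$. Define
$$\rho_*(v)=\frac\nu D\int_v^1e^{(V(z)-V(v))/D}dz,\qquad h_*(v)=\frac\nu D\int_0^v\!\!\int_0^ze^{(V(z)-V(y))/D}dy\,dz,\tag{8}$$
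where the firing rate $\nu=\nu(s,m)$ is fixed by $\int\rho_*=h_*(1)=1$. Then $\rho_*$ is the steady state of (6), and
$$Dh_*''+\beta h_*'=\nu,\qquad h_*(0)=h_*'(0)=0.$$
Testing the steady states at nearby parameters against $h_*$ gives the partial derivatives
$$\nu_s=g\int(e_r-v)h_*'\rho_*,\qquad\nu_m=-\int h_*'\rho_*<0.\tag{9}$$
The *mean-field system* is
$$\tau\dot s=-s+\lambda\nu(s,m),\qquad\dot m=\varepsilon\Big(\int W\rho_*-m+a\nu(s,m)\Big).\tag{10}$$

## 2 Accuracy of First and Higher Order Moment Closure

The closure assumes that $\langle w|v\rangle=\langle w\rangle$. We measure the failure of this assumption by
$$\Gamma=\int_0^1\big|\langle w|v\rangle-\langle w\rangle\big|\rho\,dv=\sup_{\|\phi\|\le1}\big|\operatorname{Cov}(w,\phi(v))\big|.$$

### 2.1 Steady States

In Appendix C of [1], the mean $\langle w\rangle$ is placed within $\delta$ of $\langle w|v_{peak}\rangle$ by assuming upper and lower bounds on $\langle w|v\rangle$. At steady state, with purely spike-triggered adaptation, a stronger conclusion holds without that assumption.

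**Theorem 1.** *Let $W=0$, and let $\varepsilon,\delta,\sigma>0$ be arbitrary. Consider a stationary solution of (1)–(2) with constant $s$ and firing rate $\bar\nu$. Then*
$$\langle w|v\rangle\ge\langle w|v_{peak}\rangle\ge\langle w\rangle-\frac\delta2,\qquad\Gamma+\frac{2\operatorname{Var}w}{\langle w\rangle}\le\delta,\qquad\bar\nu\le\nu\Big(s,\langle w\rangle-\frac\delta2\Big).$$
*If $I-I^*:=\min_vG(v,s)-\langle w\rangle$ is positive, then also*
$$\Big|\frac{\bar\nu}{\nu(s,\langle w\rangle)}-1\Big|\le\frac{\delta}{2(I-I^*)}.$$

*Proof.* Stationarity and (2) force $w\ge0$, and $\bar\nu>0$ because $\sigma>0$. Let $\rho_k\,dv=\mathbb E[w^k;v\in dv]$, and let $\mathbb E_{sp}$ denote the average just before a spike. Applying (4) to $w^k\phi(v)$, with $\phi'(0)=0$, gives
$$\int\big(D\rho_k\phi''+(G\rho_k-\rho_{k+1})\phi'-k\varepsilon\rho_k\phi\big)+\bar\nu\,\mathbb E_{sp}\big[(w+\delta)^k\phi(0)-w^k\phi(1)\big]=0.$$
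Compactly supported $\phi$ show successively that every $\rho_k$ is bounded, Lipschitz and $C^1$. Set $J_k=G\rho_k-\rho_{k+1}-D\rho_k'$. Integration by parts then gives
$$J_k'=-k\varepsilon\rho_k,\quad\rho_k(1)=0,\quad J_k(1)=\bar\nu\,\mathbb E_{sp}w^k,\quad J_k(0)=\bar\nu\,\mathbb E_{sp}(w+\delta)^k.$$

Put $w_p=\mathbb E_{sp}w=\rho_1'(1)/\rho_0'(1)=\langle w|v_{peak}\rangle$. Integrating the equations for $k=1,2$ gives $\varepsilon\langle w\rangle=\delta\bar\nu$ and $2\varepsilon\langle w^2\rangle=\bar\nu(2\delta w_p+\delta^2)$. Hence
$$\langle w\rangle-w_p=\frac\delta2-\frac{\operatorname{Var}w}{\langle w\rangle}.\tag{11}$$

Let $q=\rho_1-w_p\rho_0$. Since $J_0=\bar\nu$ and $J_1$ is nonincreasing,
$$0\le J_1-w_pJ_0=(G-w_p)q-Dq'-\langle(w-w_p)^2|v\rangle\rho_0.$$
Thus $Dq'\le(G-w_p)q$. As $q(1)=0$, integrating backward from $v=1$ gives $q\ge0$, that is, $\langle w|v\rangle\ge w_p$. Consequently
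$$\Gamma=2\int\big(\langle w\rangle-\langle w|v\rangle\big)^+\rho\le2(\langle w\rangle-w_p).$$
With (11), this proves the first two assertions.

For any constant $m$, applying (4) to $h_*$ gives $\bar\nu=\nu(s,m)-\mathbb E[(w-m)h_*'(v)]$. Taking $m=w_p$ gives
$$\bar\nu\le\nu(s,w_p)\le\nu(s,\langle w\rangle-\delta/2).$$
For $m=\langle w\rangle$, the expectation equals $\int qh_*'-(\langle w\rangle-w_p)\int\rho h_*'$. Both terms lie between $0$ and $\delta\|h_*'\|/2$. Finally, (8) gives $\|h_*'\|\le\nu/(I-I^*)$. ∎

### 2.2 Time-Dependent Input

We use the following estimate, proved in Appendix A.

**Lemma 1.** *Let $\beta(t,v)$ be bounded, continuous and Lipschitz in $v$. Let $P_{u,t}$ be the transition operators of (1) with drift $\beta$. For bounded $\phi$, the function $\phi_u=P_{u,t}\phi$ is the mild solution of*
$$\partial_u\phi_u+D\phi_u''+\beta\phi_u'=0,\qquad\phi_u'(0)=0,\qquad\phi_u(0)=\phi_u(1).$$
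*Moreover, with $\chi(t)=Ct^{-7/8}e^{-\gamma t}$,*
$$\operatorname{osc}\phi_u\le Ce^{-\gamma(t-u)}\operatorname{osc}\phi,\qquad\|\phi_u'\|\le\chi(t-u)\operatorname{osc}\phi.$$
*The constants $C,\gamma>0$ depend only on $\sigma$ and $\sup|\beta|$.*

We now drive (1)–(2) and (6)–(7) with the same continuous input $s$, starting from the same voltage distribution. The input need not vary slowly. Put $\eta^2=\mathbb E(w_0-m(0))^2$ and
$$\mathcal E(t)=\Gamma(t)+\|\rho-\hat\rho\|_{L^1}+|\langle w\rangle-m|+\Big|\int_0^te^{-(t-u)/\tau}d(\mathbb EN_u-\mathbb E\hat N_u)\Big|.$$
The last term is proportional to the error in the synaptic output.

**Theorem 2.** *Suppose that $|s|\le K$ on $[0,t_*]$ and that $\|W\|,|m(0)|,\eta\le K$. There are $\omega,\varepsilon_0>0$ such that the following hold for $\varepsilon\le\varepsilon_0$ and $0<t\le t_*$.*

*(a) For each $L>0$, $\mathcal E(t)\le C_L(\varepsilon+\eta)$ when $t\le L/\varepsilon$.*

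*(b) If $\operatorname{osc}W\le\omega$, then $\mathcal E(t)\le C(\varepsilon+\eta e^{-\varepsilon t/4})$.*

*The constants are independent of $t_*$, and depend on $s$ and $W$ only through $K$. No smallness of $a$ is needed.*

*Proof.* By (5), the function $\mu=m+\varepsilon a\,\mathbb E\hat v^2$ satisfies $\dot\mu=-\varepsilon(1+2a\mathbb E\hat v)\mu+O(\varepsilon)$. Hence $m$ and $\beta=G-m$ are uniformly bounded, and Lemma 1 applies. Let $y=w-m$, so that the true voltage has drift $\beta-y$. Write $R(t)=\varepsilon+\eta$ in case (a) and $R(t)=\varepsilon+\eta e^{-\varepsilon t/4}$ in case (b).

*Step 1: removing the spikes from $y$.* We use a corrector, as in the theory of averaging [8]:
$$h(u,\cdot)=av^2+\int_u^{t_*}P_{u,t}\big(W+2aD+2av\beta(t,\cdot)\big)dt.$$
It satisfies
$$\partial_uh+Dh''+\beta h'=-W,\qquad h'(u,0)=0,\qquad h(u,1)-h(u,0)=a.$$
Since $\chi$ is integrable, $\|h'\|\le C$. Set $Z=y+\varepsilon\big(h(t,v)-\mathbb Eh(t,\hat v)\big)$. By (4),
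$$d(w+\varepsilon h)=-\varepsilon(w+yh')dt+\varepsilon\sigma h'dB,\qquad d\big(m+\varepsilon\mathbb Eh(t,\hat v)\big)=-\varepsilon m\,dt.$$
Therefore
$$dZ=-\varepsilon(1+h')y\,dt+\varepsilon\sigma h'dB,\qquad|Z-y|\le C\varepsilon.\tag{12}$$

By (5), the part of $h$ proportional to $a$ is
$$a\,\mathbb E\big[\hat N_{t_*}-\hat N_u+\hat v_{t_*}^2\,\big|\,\hat v_u=v\big].$$
The random variable here is an increasing function of the final value of $\hat v+\hat N-\hat N_u$. This is a real-valued strong Markov process with continuous paths. Two copies that are joined when they meet remain ordered, so this part of $h$ is nondecreasing in $v$.

The other part has derivative at most $\operatorname{osc}W\int_0^\infty\chi$ in modulus. Choosing $\omega=(2\int_0^\infty\chi)^{-1}$ gives $1+h'\ge1/2$ in case (b).

From (12),
$$\frac d{dt}\mathbb EZ^2\le-2\varepsilon\inf(1+h')\,\mathbb EZ^2+C\varepsilon^2(1+\mathbb EZ^2).$$
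In both cases it follows that $\mathbb EZ^2+\mathbb Ey^2\le CR(t)$.

*Step 2: the covariance.* Let $\phi$ be smooth, satisfy the boundary conditions of Lemma 1, and have $\|\phi\|\le1$. Such functions suffice to compute $\Gamma$ and $L^1$ norms. Along the true voltage,
$$d\phi_u(v)=-y\phi_u'\,du+\sigma\phi_u'\,dB.\tag{13}$$
Together with (12), this gives
$$\frac d{du}\operatorname{Cov}(Z,\phi_u)=-\varepsilon\operatorname{Cov}\big((1+h')y,\phi_u\big)-\operatorname{Cov}(Z,y\phi_u')+\varepsilon\sigma^2\mathbb E[h'\phi_u'].$$
Since $\operatorname{osc}\phi_u\le\|\phi_u'\|$, the right side is at most $C\chi(t-u)R(u)$ in modulus. The covariance at $u=0$ is $O((\eta+\varepsilon)e^{-\gamma t})$. Integrating over $[0,t]$ gives $\Gamma(t)\le CR(t)$.

*Step 3: the means.* Taking expectations in (12) and using Step 2,
$$\frac d{dt}\mathbb EZ=-\varepsilon(1+\mathbb Eh')\,\mathbb EZ+O(\varepsilon R(t)).$$
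Hence $|\mathbb Ey|\le CR(t)$ in both cases. It follows that $|\mathbb E[yf(v)]|\le CR(t)\|f\|$ for bounded $f$. By (13),
$$\int\phi\,(\rho-\hat\rho)=-\int_0^t\mathbb E[y\phi_u']\,du=O(R(t)).$$
Finally, (5) gives
$$\mathbb EN_t-\mathbb E\hat N_t=-\int v^2(\rho-\hat\rho)+2\int_0^t\Big(\int v\beta(\rho-\hat\rho)-\mathbb E[vy]\Big)du.$$
Integrating against the exponential kernel, by parts in the first term, bounds the last term of $\mathcal E$. ∎

### 2.3 Higher Order Closure with Noise

To close at higher order, we take moments of a variable that does not jump, and we do not divide by the density. With $m$ and $\mu$ as above, define
$$Y=w+\varepsilon av^2-\mu,\qquad\tilde\beta=G-\mu+\varepsilon av^2,$$
$$b=W-\mu+\varepsilon av^2+2aD+2av\tilde\beta-\dot\mu/\varepsilon.$$
The functions $\tilde\beta$ and $b$ are bounded and are determined by the first order closure. The voltage has drift $\tilde\beta-Y$, and (5) gives
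$$dY=\varepsilon\big(b-(1+2av)Y\big)dt+2\varepsilon a\sigma v\,dB.$$
By Itô's formula, the moments $c_k\,dv=\mathbb E[Y^k;v\in dv]$ are weak solutions of
$$\begin{aligned}\partial_tc_k&=-J_k'-\varepsilon k(1+2av)c_k+\varepsilon kb\,c_{k-1}+4\varepsilon^2a^2Dk(k-1)v^2c_{k-2},\\J_k&=\tilde\beta c_k-Dc_k'-c_{k+1}+4\varepsilon aDkv\,c_{k-1},\end{aligned}\tag{14}$$
with $c_k(1)=0$ and $J_k(0)=J_k(1)$.

The *closure of order $n+1$* keeps these equations and their initial data for $0\le k\le n$, and sets $c_{n+1}=0$. We denote its solution by $c_k^{(n)}$.

**Theorem 3.** *In the setting of Theorem 2, suppose that $|w_0-m(0)|\le\varepsilon$ almost surely. Each truncated system has a unique weak solution. There is $c>0$ such that, for $1\le n\le c/\varepsilon$ and $0<t\le\min(t_*,L/\varepsilon)$,*
$$\max_{k\le n}\big\|c_k-c_k^{(n)}\big\|_{L^1}\le(C_Ln\varepsilon)^{(n+1)/2}.$$

The voltage density, the mean adaptation and, by (5), the synaptic output are bounded affine functions of $c_0$ and $c_1$. They are therefore obtained to the same order. Taking $n$ to be a small multiple of $1/\varepsilon$ makes the error exponentially small in $1/\varepsilon$.

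*Proof.* The adjoint of the truncated system is $-\partial_u\phi_k=D\phi_k''+\tilde\beta\phi_k'+f_k$ for $0\le k\le n$, with the boundary conditions of Lemma 1. Here
$$\begin{aligned}f_k={}&-\phi_{k-1}'-\varepsilon k(1+2av)\phi_k+\varepsilon(k+1)(b\phi_{k+1}+4aDv\phi_{k+1}')\\&+4\varepsilon^2a^2D(k+2)(k+1)v^2\phi_{k+2},\end{aligned}$$
and $\phi_k=0$ for $k$ outside $[0,n]$. The principal part is diagonal and the coupling has order at most one. By Appendix A, this system is well-posed and maps $L^2$ data to continuous functions. Duality gives existence and uniqueness for the truncated system.

Prescribe smooth terminal data at time $t$, satisfying the boundary conditions, of norm at most one in one component and zero in the others. Lemma 1 and Duhamel's formula give, with $C_1=1+2\int_0^\infty\chi$,
$$\|\phi_k(u)\|+\int_u^t\|\phi_k'\|\le C_1\Big(\|\phi_k(t)\|+\int_u^t\|f_k\|\Big).$$
Let $S(u)$ be the sum of the left sides with weights $(4C_1)^{-k}$. For $n\varepsilon\le1$,
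$$S(u)\le C_1+\big(\tfrac14+Cn\varepsilon\big)S(u)+Cn\varepsilon\int_u^tS.$$
If $n\varepsilon$ is small, Gronwall's inequality gives $S(0)\le Ce^{CnL}$. Hence $\int_0^t\|\phi_n'\|\le C_L^{n+1}$.

The pairing $\sum_k\int\phi_kc_k^{(n)}$ is constant in time. The same pairing with the true moments has derivative $-\mathbb E[Y^{n+1}\phi_n']$. The error is therefore at most $C_L^{n+1}\sup_{u\le t}\mathbb E|Y_u|^{n+1}$.

For $p\ge2$, applying Itô's formula to $|Z|^p$ in (12) gives
$$\frac d{dt}\|Z\|_{L^p}^2\le C\varepsilon\|Z\|_{L^p}^2+Cp\varepsilon^2.$$
Since $|Z_0|$ and $|Y-Z|$ are $O(\varepsilon)$, we get $\|Y\|_{L^p}^2\le C_Lp\varepsilon$. Taking $p=n+1$ completes the proof. ∎

## 3 The Frequency of Bursting

We now restore the recurrent coupling (3). The *fast subsystem* is the first order closure with $m$ frozen. Its density and synaptic variable can be combined into one function,
$$U(t,v)=\frac{\tau s}{\lambda}+\int_v^1\hat\rho.$$
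Integrating (6) gives
$$\partial_tU=DU''-(G(v,s)-m)U'-\frac{U(1)}\tau,\qquad s=\frac\lambda\tau U(1),\tag{15}$$
with $U'(1)=0$ and $U(0)=U(1)+1$. These boundary conditions no longer involve the drift.

After subtracting $(1-v)^2$ from $U$, (15) is a semilinear parabolic equation in the sense of [9]. Its principal part is the operator of Appendix A, reflected by $v\mapsto1-v$. Its nonlinearity is a polynomial map from the fractional power space $X^{7/8}\subset C^1$ to $L^2$. Distances between states are measured in $X^{7/8}$.

The equilibria have $\hat\rho=\rho_*$ and $s=\lambda\nu(s,m)$. By (8) and (9), they form a smooth curve $m=M(s)$, $s>0$. On this curve the adaptation moves with velocity $\varepsilon\psi(s)$, where
$$\psi(s)=\int W\rho_*+\frac{as}{\lambda}-M(s).$$

We make the usual hypotheses for a relaxation oscillation.

**(H1)** There are $s_1<s_2<s_3<s_4$ with $M(s_1)=M(s_3)$ and $M(s_2)=M(s_4)$. The derivative $M'$ is negative on $[s_1,s_2)\cup(s_3,s_4]$ and positive on $(s_2,s_3)$, and $M''\ne0$ at the folds $s_2$ and $s_3$. Moreover, $\psi<0$ on $[s_1,s_2]$ and $\psi>0$ on $[s_3,s_4]$.

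**(H2)** On the arcs $[s_1,s_2]$ and $[s_3,s_4]$, all eigenvalues of the linearization of (15) have negative real part, except for an algebraically simple zero at each fold.

**(H3)** The fast subsystem has a connecting orbit from the equilibrium $s_2$ to $s_4$, and another from $s_3$ to $s_1$.

These hypotheses involve only the one-dimensional equation, and they do not involve $\varepsilon$.

Write $\bar s_2=s_4$ and $\bar s_3=s_1$ for the landing points, and let $-\Omega=-2.338\ldots$ be the first zero of the Airy function. For $j=2,3$, with $h_*$, $\rho_*$ and the derivatives of $\nu$ evaluated at $(s_j,M(s_j))$, define
$$\kappa_j=\int_0^1h_*\,\partial_s\rho_*\,dv,\qquad\Theta_j=\Omega\Big(\frac1{|\psi(s_j)|}+\frac1{|\psi(\bar s_j)|}\Big)\Big(\frac{2\psi(s_j)^2}{\lambda^2|\nu_m\nu_{ss}|}\Big)^{1/3}.$$
Also set
$$T_0=\int_{[s_1,s_2]\cup[s_3,s_4]}\Big|\frac{M'}{\psi}\Big|\,ds,\qquad\Delta=\sum_{j=2,3}\Theta_j\big[(\tau+\lambda\kappa_j)^{2/3}-\tau^{2/3}\big].$$
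All of these quantities are computed from the integrals (8).

A *burst onset* is a time at which $s$ reaches $(s_2+s_3)/2$ after being below that level for a time $\varepsilon^{-1/2}$. We write $T^{net}$, $T^{cl}$ and $T^{mf}$ for an interval between consecutive onsets in the network, the first order closure and the mean-field system, respectively.

**Theorem 4.** *Assume (H1)–(H3). Then $\tau+\lambda\kappa_j>0$. Fix $s(0)\in(s_1,s_2)$, and start the three systems with $w_0=m(0)=M(s(0))$ and voltage density $\rho_*$. For each fixed $n$ and all small $\varepsilon$, the first $n$ intervals exist and satisfy*
$$T^{cl}-T^{net}=O(1),\tag{16}$$
$$T^{net}=\frac{T_0}\varepsilon+\varepsilon^{-1/3}\sum_j\Theta_j(\tau+\lambda\kappa_j)^{2/3}+O\big(\log\tfrac1\varepsilon\big),\tag{17}$$
$$T^{mf}=\frac{T_0}\varepsilon+\varepsilon^{-1/3}\sum_j\Theta_j\,\tau^{2/3}+O\big(\log\tfrac1\varepsilon\big).\tag{18}$$
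*If $\operatorname{osc}W$ is small enough for Theorem 2(b) to apply, the systems burst forever and the estimates are uniform over all intervals.*

*If $\tau$ in (10) is replaced by a smooth positive function of $s$ equal to $\tau+\lambda\kappa_j$ at $s_j$, then the intervals of this corrected mean-field system satisfy (17).*

The relative frequency errors are therefore
$$\frac{T^{net}}{T^{cl}}-1=O(\varepsilon),\qquad\frac{T^{net}}{T^{mf}}-1=\frac\Delta{T_0}\,\varepsilon^{2/3}+O\big(\varepsilon\log\tfrac1\varepsilon\big).$$

The next result, proved in Appendix B, shows that the hypotheses can be met with $\Delta\ne0$ for every neuron model and noise level.

**Proposition 5.** *(a) If (H1) holds, then (H2) and (H3) hold for all large $\tau$, with $\lambda$ fixed.*

*(b) Let $F$ and $\sigma$ be arbitrary, let $1/2<e_r<1$, and let $g\lambda$ be large. Then (H1) holds for a nonempty open set of $(a,I)$ and all sufficiently small $W$. For these parameters, $\Delta\ne0$ for all large $\tau$.*

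The condition on $e_r$ places the reversal potential in the upper half of the interval between reset and peak. This is the case for all six parameter sets in [1].

The rest of this section proves Theorem 4.

### 3.1 The Network as a Perturbed Closure

Let $s$ be the synaptic variable of the network. Drive (6)–(7) with this $s$, and define $\hat s$ by
$$\tau\,d\hat s=-\hat s\,dt+\lambda\,d\mathbb E\hat N,\qquad\hat s(0)=s(0).$$
Choose $K$ to exceed by one the values of $|s|$, $|m|$ and $\|W\|$ along the arcs and connecting orbits. Theorem 2 gives $s-\hat s=O(\varepsilon)$ for as long as $|s|\le K$. This holds up to time $L/\varepsilon$, and without a time limit in case (b). We take $L=(n+2)T_0$.

Form $U$ from $(\hat\rho,\hat s)$, and put $\tilde m=m-\varepsilon aU(1)$. Then $(U,\tilde m)$ has two properties.

- $U$ solves (15) with parameter $\tilde m$, up to a forcing that is $O(\varepsilon)$ in $L^2$ while $U$ is bounded.
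- $\dot{\tilde m}=\varepsilon(\Psi+O(\varepsilon))$, where $\Psi(U,\tilde m)=\int W\hat\rho+a\hat s/\lambda-\tilde m$. On the equilibria, $\Psi=\psi$.

We call any such pair a *perturbed orbit*. The recurrently coupled closure also gives a perturbed orbit, with $s=\hat s$.

We will show that perturbed orbits stay near the arcs and connecting orbits, so that the bound $|s|\le K$ is never reached. We will also show that all their intervals equal one number, depending on $\varepsilon$, up to $O(1)$. From now on we drop the tilde on $m$.

### 3.2 The Effective Time Constant at a Fold

Fix a fold $(s_j,m_j)$, with $m_j=M(s_j)$, and take $h_*$ and $\rho_*$ there. Consider the linear functional
$$Q=\tau s+\lambda\int h_*\hat\rho=\lambda\int h_*'U.$$
Along the fast subsystem, (4) gives the exact identity
$$\dot Q=-(s-s_j)+\lambda\int h_*'\big[g(s-s_j)(e_r-v)-(m-m_j)\big]\hat\rho.$$
At a fold $\lambda\nu_s=1$. By (9), therefore,
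$$\dot Q=\lambda\nu_m(m-m_j)+\text{quadratic terms}.\tag{19}$$

Thus $Q$ is a left null vector of the linearization. The right null vector is the tangent to the curve of equilibria, parametrized by $s$. On it, $Q$ takes the value
$$\tau_j:=\tau+\lambda\kappa_j.$$
This is nonzero because the eigenvalue is algebraically simple. If $Q_j$ is the value of $Q$ at the fold, the spectral coordinate is $x=(Q-Q_j)/\tau_j$.

We use the center manifold theorem with $m$ as a parameter [9, Ch. 6]. It provides a locally invariant graph over $(x,m)$, of any prescribed finite smoothness. The graph contains every orbit that stays near the fold for all negative times. The distance to it, measured along the stable subspace, decays exponentially while an orbit stays near the fold.

Let $\dot x=f(x,m)$ be the flow on this graph. Its linear part is given by (19). It vanishes on the equilibria, where $x=s-s_j+O((s-s_j)^2)$. Hence
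$$f=\frac{\lambda|\nu_m|}{\tau_j}\Big(\tfrac12M''(s_j)x^2-(m-m_j)\Big)+O\big(|x|^3+|x||m-m_j|+|m-m_j|^2\big).\tag{20}$$
The nearby equilibria with $M'<0$ are stable by (H2), which forces $\tau_j>0$.

Put $p=m_2-m$ at the lower fold. At the upper fold, put $p=m-m_3$ and reverse the sign of $x$. In both cases $p$ increases along perturbed orbits. Let $\Psi_0(x,p)>0$ be the restriction of $|\Psi|$ to the graph, and let $\Phi=\dot x/\Psi_0$. Since $M''=-\nu_{ss}/\nu_m$ at a fold,
$$\Phi=B_j(p+A_jx^2)+O(|x|^3+|xp|+p^2),\qquad A_j=\frac{|\nu_{ss}|}{2|\nu_m|},\quad B_j=\frac{\lambda|\nu_m|}{\tau_j|\psi(s_j)|}.\tag{21}$$

### 3.3 Passage Around the Cycle

*Step 1: tracking.* Near a compact arc of stable equilibria, let $d$ be the distance from $U$ to the equilibrium with the same $m$. Near a fold, let $d$ be the distance to the center manifold along the stable subspace. In both cases $d$ is Lipschitz in $(U,m)$.

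If $d$ is small, the fast subsystem halves it in a fixed time, and increases it by at most a fixed factor meanwhile. Over that time, a perturbed orbit differs from an orbit of the fast subsystem by $O(\varepsilon)$. Iterating gives
$$d(t)\le C\big(\varepsilon+e^{-c(t-t_0)}d(t_0)\big)\tag{22}$$
for as long as the orbit stays in the region concerned.

Along a stable arc, therefore, $\dot m=\varepsilon\big(\psi+O(\varepsilon+e^{-c(t-t_0)})\big)$. The time taken to travel along it is
$$\frac1\varepsilon\int\frac{dm}{\psi}+O(1).\tag{23}$$

*Step 2: comparison at a fold.* Let $x_*(p)<0$ be the stable zero of $\Phi$ for $p<0$, and set $x_*=0$ for $p\ge0$. Choose a small box $|x|\le x_1$, $|p|\le2p_1$, with $p_1\ll x_1^2$, on which $\Phi_p\ge c>0$.

By Step 1, a perturbed orbit reaches $p=-p_1$ within $O(\varepsilon)$ of an equilibrium, and hence of the center manifold. By (22) it stays within $O(\varepsilon)$ of that manifold inside the box. Thus
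$$\varepsilon\frac{dx}{dp}=\Phi(x,p)+O(\varepsilon),\qquad\dot p=\varepsilon\big(\Psi_0(x,p)+O(\varepsilon)\big).\tag{24}$$

Let $x_\varepsilon$ solve $\varepsilon\,dx/dp=\Phi$ with $x_\varepsilon(-2p_1)=x_*(-2p_1)$. Since $\Phi_p>0$, the function $\Phi$ is positive along $x_\varepsilon$ after the initial point, so $x_\varepsilon$ is increasing. The classical theorem on passage through a fold [10, Ch. II] (see also [11]) states that, for $\Phi$ of the form (21), this solution reaches $x_1$ at
$$p_\varepsilon=\Omega\Big(\frac{\varepsilon^2}{A_jB_j^2}\Big)^{1/3}+O\big(\varepsilon\log\tfrac1\varepsilon\big).\tag{25}$$
Extend $x_\varepsilon$ by the value $x_1$ for $p\ge p_\varepsilon$.

For large $C$, the translates $x_\varepsilon(p+C\varepsilon)$ and $x_\varepsilon(p-C\varepsilon)$ are a supersolution and a subsolution of (24) until they reach $x_1$, because $\Phi_p\ge c$. They enclose $x(-p_1)$. Indeed, $x$ and $x_\varepsilon$ are both within $O(\varepsilon)$ of $x_*$ there, and $x_*$ has positive slope. Hence, until the orbit exits,
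$$x_\varepsilon(p-C\varepsilon)\le x(p)\le x_\varepsilon(p+C\varepsilon).$$

The orbit therefore exits through $x=x_1$ at $p=p_\varepsilon+O(\varepsilon)$. Since $x_\varepsilon$ is monotone and bounded, we also have $\int|x-x_\varepsilon|\,dp=O(\varepsilon)$. The time from $p=-p_1$ to the exit is thus
$$\frac{S_\varepsilon}{\varepsilon}+O(1),\qquad S_\varepsilon=\int_{-p_1}^{p_\varepsilon}\frac{dp}{\Psi_0(x_\varepsilon(p),p)}.\tag{26}$$
Neither $p_\varepsilon$ nor $S_\varepsilon$ depends on the perturbation.

*Step 3: the jump.* The connecting orbit in (H3) leaves the fold on the center manifold with $x>0$. It therefore passes through the point $(x,p)=(x_1,0)$ of that manifold. The exit point of the perturbed orbit tends to this point as $\varepsilon\to0$.

By continuous dependence, after a fixed time the perturbed orbit is close enough to the opposite stable branch for Step 1 to apply. During this time $m$ changes by $O(\varepsilon)$. The orbit lands $p_\varepsilon+O(\varepsilon)$ beyond the value $m_j$. By (23), retracing this overshoot adds
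$$\frac{p_\varepsilon}{\varepsilon|\psi(\bar s_j)|}+O(1)\tag{27}$$
to the time spent on the next arc.

The level $(s_2+s_3)/2$ is crossed only during jumps, which last $O(1)$. There is thus exactly one onset per cycle, and it occurs in the upward jump. Adding (23), (26) and (27) around the cycle determines each interval up to $O(1)$, independently of the perturbation. By (22), the constants do not grow from one cycle to the next. This proves (16).

*Step 4: expansion of the period.* We claim that
$$\int_{-p_1}^{p_\varepsilon}|x_\varepsilon-x_*|\,dp=O\big(\varepsilon\log\tfrac1\varepsilon\big).$$
For $p<0$ we have $x_\varepsilon\le x_*<0$. For either sign of $p$, (21) then gives $\Phi(x_\varepsilon,p)\ge c|x_\varepsilon||x_\varepsilon-x_*|$. Since $dp=\varepsilon\,dx/\Phi$, the part of the integral where $|x_\varepsilon|\ge\varepsilon^{1/3}$ is at most $C\varepsilon\int dx/|x|=O(\varepsilon\log\frac1\varepsilon)$. On the remaining part, the integrand is at most $\varepsilon^{1/3}$ and $|p|=O(\varepsilon^{2/3})$. This proves the claim.

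It follows that
$$S_\varepsilon=\int_{-p_1}^0\frac{dp}{\Psi_0(x_*(p),p)}+\frac{p_\varepsilon}{|\psi(s_j)|}+O\big(\varepsilon\log\tfrac1\varepsilon\big).$$
The integrals along the equilibria contribute $T_0/\varepsilon$ in total. By (21), (25) and (27), the fold $s_j$ contributes a further $\varepsilon^{-1/3}\Theta_j\tau_j^{2/3}+O(\log\frac1\varepsilon)$. This proves (17).

*Step 5: the mean-field systems.* The same steps apply to (10), whose fast subsystem is a scalar equation. Its stability and connecting orbits follow from (H1), because $\lambda\nu-s$ has the sign of $M(s)-m$. Its slow velocity on the equilibria is again $\varepsilon\psi$.

Taylor expansion at a fold gives (20) with $\tau$ in place of $\tau_j$, which proves (18). For the corrected system it gives (20) itself, and hence (17). This completes the proof of Theorem 4. ∎

## 4 Discussion

Two cancellations account for the accuracy of the closure. The fluctuations of $w$ are only bounded by $O(\sqrt\varepsilon)$, but they act on the voltage density through a covariance of order $\varepsilon$. Near a fold, a perturbation of that size is no worse than a shift of order $\varepsilon$ in the slow variable, so it is not amplified. The mean-field system, in contrast, drops the term $\lambda\kappa_j$ from the time constant at the fold, and this term does not become small with $\varepsilon$.

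Mean adaptation approximations were developed and tested in [3, 4, 12], and corrections to the steady firing rate for fluctuations of $w$ were derived in [13]. Those arguments are formal or numerical. To our knowledge, Theorems 1–3 are the first error bounds for this closure. Rate models with a state-dependent time constant, obtained from linear response, appear in [4, 14]. Theorem 4 identifies a time constant that removes the leading frequency error, and shows that only its values at the folds matter at that order.

Rigorous work on two-variable networks has addressed different questions. Veltz [15] proved well-posedness and the existence of stationary laws for adapting neurons with escape noise. Cormier, Löcherbach and Schmutz [16] computed a stationary conditional mean and obtained a stability criterion for networks with synaptic depression. In their model, the second variable does not act on the neuron's own voltage. Luçon and Poquet [17] constructed stable cycles for FitzHugh–Nagumo networks by a slow–fast reduction.

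The Airy delay at a fold is classical [10, 11], and center manifold reductions for slow passage in infinite dimensions were developed in [18]. What is added here is the control of the unclosed network and the resulting comparison of the three periods.

The results have several limits. We work in the infinite network limit, and Theorems 1 and 2(b) rely on the reflection at reset. The constants in Theorems 2–4 are not shown to be uniform as $\sigma\to0$. Theorem 3 concerns a prescribed input, and we have not proved a corresponding improvement in the burst period. Theorem 4 does not assert that there is a unique periodic orbit. Finally, Proposition 5 verifies (H1)–(H3) for strong, slow synapses. We have not verified them at the parameter values simulated in [1].

## Appendix A: The Backward Equation

We prove Lemma 1. Let $\mathcal A=-D\partial_v^2$ on $L^2(0,1)$, with domain
$$\{\phi\in H^2:\ \phi'(0)=0,\ \phi(0)=\phi(1)\}.$$
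For $|\zeta|\ge1$ and $|\arg\zeta|\le3\pi/8$, let $\phi_0$ be the periodic solution of $D\zeta^2\phi-D\phi''=f$. Fourier series give
$$\|\phi_0\|_{L^2}\le C|\zeta|^{-2}\|f\|_{L^2},\qquad|\phi_0'(0)|\le C|\zeta|^{-1/2}\|f\|_{L^2}.$$
The unique solution in the domain of $\mathcal A$ is
$$\phi=\phi_0+\phi_0'(0)\,\frac{\cosh\zeta(v-\frac12)}{\zeta\sinh(\zeta/2)}.$$
The fraction has $L^2$ norm $O(|\zeta|^{-3/2})$. Thus $\mathcal A$ is sectorial with compact resolvent, and its fractional power space $X^{7/8}$ embeds in $C^1[0,1]$ [9, §1.6].

Terms of order at most one with bounded coefficients map $X^{7/8}$ boundedly to $L^2$. Backward equations and systems containing such terms therefore have unique mild solutions. The singular Gronwall inequality [9, §7.1] gives
$$\|\phi_u\|_{C^1}\le C(t-u)^{-7/8}\|\phi\|_{L^2},\qquad0<t-u\le1.\tag{28}$$

For smooth coefficients and sources, and data in the domain of $\mathcal A$, the solutions are classical for $u<t$, and (4) applies. Once the equation is substituted into (4), only $\phi$, $\phi'$ and the source remain. The resulting identity extends to continuous coefficients and sources by uniform approximation, since the solutions converge uniformly in $C^1$. This identifies $\phi_u$ with $P_{u,t}\phi$ and justifies the uses of Itô's formula in section 2.

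It remains to prove the decay. With zero drift, the process reaches $1/2$ by time $1/2$ with probability bounded below, uniformly in the starting point. Comparison with Brownian motion killed at $0$ and $1$ then gives
$$P^0_{0,1}(v,E)\ge c\,\big|E\cap[\tfrac14,\tfrac34]\big|$$
for every Borel set $E$. By Girsanov's theorem and the Cauchy–Schwarz inequality,
$$P_{u,u+1}(v,E)\ge e^{-\sup\beta^2/\sigma^2}P^0_{0,1}(v,E)^2.$$

Either $E$ or its complement covers half of $[\frac14,\frac34]$. Hence $\operatorname{osc}P_{u,u+1}(\cdot,E)\le1-c'$ for a fixed $c'>0$. Iteration gives the exponential decay of the oscillation. Subtracting a constant and applying (28) on the interval $[u,\min(u+1,t)]$ gives the gradient bound. ∎

## Appendix B: Validity of the Hypotheses for Bursting

### Proof of Proposition 5(a)

The equilibria $(\rho_*,s)$ do not depend on $\tau$. Put $\theta=1/\tau$, and use as coordinates $U$ modulo constants, which is equivalent to $\hat\rho$, and
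$$z=s+\theta\lambda\int v^2\hat\rho.$$
By (5),
$$\dot z=\theta\Big(-s+\lambda\int(2D+2v\beta)\hat\rho\Big).$$
In these coordinates the fast subsystem is semilinear and smooth in $\theta$ up to $\theta=0$. At $\theta=0$ it has the manifold of equilibria $\hat\rho=\rho_*(\cdot\,;z,m)$. By Lemma 1, the normal spectrum has real part at most $-\gamma$.

A compact, normally attracting piece of such a manifold persists under small smooth perturbations of the nonlinearity. The perturbed manifold is locally invariant, is $C^1$-close to the original, and contains all nearby equilibria [9, Ch. 9], [19]. We take a piece slightly larger than the ranges of $s$ and $m$ in (H1). On it,
$$\dot z=\theta\big(\lambda\nu(z,m)-z+o(1)\big)\quad\text{in }C^1\text{ as }\theta\to0.\tag{29}$$

For small $\theta$, each equilibrium has one simple real eigenvalue near zero, and its other eigenvalues are stable. A null vector must be a multiple of $(\partial_s\rho_*,1)$ in the variables $(\hat\rho,s)$. The small eigenvalue therefore vanishes exactly when $\lambda\nu_s=1$, that is, when $M'=0$. By (29) it is negative at $s_1$ and $s_4$. By continuity it is negative along both arcs up to the folds, which gives (H2).

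For $m=M(s_2)$, there is no equilibrium strictly between $s_2$ and $s_4$. By (29), $\dot z>0$ at the midpoint. The segment of the invariant curve between these two equilibria is thus a connecting orbit from $s_2$ to $s_4$. The other fold is treated in the same way, which gives (H3). ∎

### Proof of Proposition 5(b)

Changing $I$ only adds a constant to $M$, so take $I=0$ at first. Put $k=g\lambda$ and $x=gs$, and regard $M$ as a function of $x$.

Let $\mathbf E$ denote expectation for the probability density proportional to $e^{(V(z)-V(y))/D}$ on $0<y<z<1$. Define
$$\xi(y,z)=\frac1D\int_y^z(e_r-v)\,dv,\qquad\mathcal L(x,m)=-\log\nu.$$
By (8), $\mathcal L_x=-\mathbf E\xi$, $\mathcal L_{xx}=\operatorname{Var}\xi$ and $\mathcal L_m>0$. The equilibria satisfy $\mathcal L(x,M)=\log(k/x)$. At a critical point of $M$, therefore,
$$\mathbf E\xi=\frac1x,\qquad\mathcal L_mM''=\frac1{x^2}-\operatorname{Var}\xi.\tag{30}$$

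*Existence of folds.* For $x=X\log k$ and $m=Y\log k$, Laplace's principle gives
$$\frac{\mathcal L}{\log k}\to\frac1D\max_{y\le z}\int_y^z\big(Y-X(e_r-v)\big)dv\qquad(k\to\infty).$$
Setting the limit equal to one, we obtain
$$\frac{M(X\log k)}{\log k}\to\begin{cases}D+X(e_r-\frac12),&0<X\le2D,\\ \sqrt{2DX}-X(1-e_r),&X\ge2D.\end{cases}$$
This limit first increases and then tends to $-\infty$. Fix $X_1$ at which it is negative. Since $M\to\infty$ as $x\to0$, for large $k$ the function $M$ has a local minimum and a local maximum in $(0,X_1\log k)$.

*Classification of critical points.* Take $k\to\infty$ and any sequence of critical points $x\le X_1\log k$. Let $\Lambda=m+x(1-e_r)$. Then $V'\le\Lambda+C$, so $\mathcal L\le\Lambda^+/D+C$ and hence $\Lambda\ge c\log k$.

Along a subsequence, $x/\Lambda$ converges to some $\vartheta\in[0,\infty)$, and $V'/\Lambda\to1-\vartheta(1-v)$ uniformly. The distribution of $(y,z)$ then concentrates at $(y_*,1)$, where $y_*=(1-1/\vartheta)^+<1$ and $y_*=0$ if $\vartheta=0$. After passing to a further subsequence, there are two cases.

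1. The sequence $x$ is bounded. Then $m\to\infty$, $y_*=0$ and $\operatorname{Var}\xi\to0$. By (30), $x\to D/(e_r-\frac12)$ and $M''>0$.

2. The sequence $x$ tends to infinity. Then (30) gives $\xi(y_*,1)=0$, so $y_*=2e_r-1\in(0,1)$. Given $z$ near $1$, the density of $y$ is comparable on $(0,z)$ to a Gaussian of variance $D/x$ whose center tends to $y_*$. Since $\partial_y\xi\neq0$ at $y_*$, we get $\operatorname{Var}\xi\ge c/x$. By (30), $M''<0$.

For large $k$, all these critical points are thus nondegenerate, and every minimum lies to the left of every maximum. Minima and maxima alternate, so there is exactly one of each. The minimum value is positive, whereas $M(X_1\log k)<0$. The points $s_1,\dots,s_4$ of (H1) therefore exist.

*The sign of $\psi$.* For $W=0$, choose $a$ so large that $as/\lambda-M(s)$ is strictly increasing on $[s_1,s_4]$. Then choose $I$ so that this function vanishes in $(s_2,s_3)$. The sign conditions in (H1) now hold, and they persist under small changes of $a$, $I$ and $W$.

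*The coefficient $\Delta$.* The density $\rho_*$ is the marginal density of $y$. Hence $\partial_x\log\rho_*(v)=\mathbf E\xi-\mathbf E[\xi\,|\,y=v]$. At the lower fold, $x$ is bounded and $m\to\infty$ as $k\to\infty$. There, uniformly in $v$,
$$\partial_x\log\rho_*(v)\to\xi(0,1)-\xi(v,1)=\xi(0,v).$$

By (8), the product $h_*\rho_*$ is proportional to
$$\int_0^v\!\!\int_0^{z'}\!\!\int_v^1e^{(V(z')-V(y)+V(z)-V(v))/D}\,dz\,dy\,dz'.$$
Here $V'=m+O(1)$. After division by $(D/m)^3e^{(V(1)-V(0))/D}$, this expression is uniformly bounded and tends to $1$ for $0<v<1$. By dominated convergence,
$$\frac{\kappa_2}{g\int h_*\rho_*}\to\int_0^1\xi(0,v)\,dv=\frac{3e_r-1}{6D}>0.$$

Thus $\kappa_2>0$ for large $k$. The quantities $\Theta_j$ and $\kappa_j$ do not depend on $\tau$, so
$$\tau^{-2/3}\Delta=\sum_j\Theta_j\big[(1+\theta\lambda\kappa_j)^{2/3}-1\big]$$
is a strictly concave function of $\theta=1/\tau$ that vanishes at $\theta=0$. It has at most one other zero, and hence $\Delta\ne0$ for all large $\tau$. ∎
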